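# The 1/2-Wasserstein distance between random persistence diagrams and the critical concave matching problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of persistence blocks is measured in the 1/2-Wasserstein distance. A zero-dimensional Vietoris–Rips diagram lies on a line, so for such diagrams this distance is an optimal matching cost with cost function $|x-y|^{1/2}$. The exponent $1/2$ is critical for random matching on the line, and it is the one concave power not covered by the existing limit theorems. We settle this case. For two independent samples of $n$ uniform points in $[0,1]$, with optimal cost $M_n$, we show that $M_n/\sqrt n-\gamma\log n$ converges in distribution, at a polynomial rate, to a non-constant functional of the Brownian bridge. The constant $\gamma>0$ is identified as a limit, not in closed form. The same constant gives the leading term for sums of independent, identically distributed simple point processes under a moment condition, and for the zero-dimensional diagrams of two independent uniform point clouds in $[0,1]^d$, $d\ge2$.

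## 1 Introduction

Persistent homology summarizes a point cloud by a *persistence diagram* (PD), which records when each topological feature appears and how long it persists. For statistical work, a PD is usually converted into a vector, and the conversion is justified by a stability inequality. Chan, Islambekov, Luchinsky and Sanders [1] introduced *persistence blocks* for this purpose. Their stability constant is independent of the number of points when PDs are compared in the distance
$$W_{1/2}(D,D')=\min_{\sigma}\sum_{u\in D}\|u-\sigma(u)\|_\infty^{1/2}.$$
Here PDs are written in birth-persistence coordinates, and $\sigma$ ranges over bijections after points of zero persistence have been added.

To interpret such an inequality, one needs to know how large $W_{1/2}$ is when two PDs differ only by sampling noise. In homological dimension zero all births vanish, and this becomes a random matching problem on the line. For the cost $|x-y|^p$, short distances dominate when $p<1/2$, and long distances dominate when $p>1/2$. At the exponent of [1], every scale contributes equally.

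We determine the asymptotics at this exponent. If the persistence values of $D_n$ and $D_n'$ are two independent samples of $n$ uniform points in $[0,1]$, then
$$\frac{W_{1/2}(D_n,D_n')}{\sqrt n}-\gamma\log n\ \longrightarrow\ \kappa+\Xi(B)\quad\text{in distribution.}$$
Here $\gamma>0$ and $\kappa$ are constants, and $\Xi(B)$ is a renormalized transport cost of the Brownian bridge $B$ (Theorem 3.6). For samples from a density $\rho$ with finite third moment, we obtain the leading term $\gamma\big(\int\sqrt\rho\big)\sqrt n\log n$ (Theorem 3.7). We also obtain the leading term for the zero-dimensional PDs of uniform point clouds in a cube of any dimension $d\geq2$, although their persistence values are dependent (Theorem 4.2).

Section 2 compares these results with earlier work. Section 3 solves the matching problem, Section 4 treats point clouds, and Section 5 lists what remains open.

## 2 Related Work

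The closest work is that of Goldman and Trevisan [2]. They prove that the normalized cost of random matching on an interval has a limit for every $p\in(0,1)$ other than $1/2$; for $p<1/2$ see also [3]. When $p>1/2$, their limit is a transport cost of the Brownian bridge, defined through Young integration. At $p=1/2$, upper bounds were obtained by Bobkov and Ledoux [4] and by Caracciolo, D'Achille, Erba and Sportiello [5]. The latter show that one particular matching has expected cost of order $\sqrt n\log n$, and conjecture that the optimal cost scales in the same way. To our knowledge, neither a limiting constant nor a limit law was known at this exponent. The analogous critical problem in the plane goes back to [6]; its leading constants were obtained in [7] for the quadratic cost and recently in [8] for other exponents.

We borrow two ideas. The decomposition of a concave matching into levels is classical [9, 10]. Holroyd, Janson and Wästlund [11] use separating events of the kind in Section 3.2 to show that minimal matchings of Poisson processes on the line are locally determined for concave costs. We use such events to show that the cost of all small scales is nearly deterministic and nearly independent of the size of the system. This gives an approximate functional equation for the expected cost, from which the expansion follows.

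For PDs of random point clouds, laws of large numbers and central limit theorems for persistent Betti numbers appear in [12, 13]. They concern fixed test functions, whereas $W_{1/2}$ involves all scales down to the spacing between bars. Section 4 uses the stabilization of minimal spanning trees, as in Kesten and Lee [14].

## 3 Theory

The letters $C$ and $c$ denote positive constants whose values may change between occurrences.

### 3.1 Paths and Levels

A *path* is a right-continuous, compactly supported function $G:\mathbb R\to\mathbb R$ with finitely many affine pieces. Jumps are allowed. Put
$$N(G)=\sup\Big\{\int f\,dG:\ |f(s)-f(t)|\le|s-t|^{1/2}\text{ for all }s,t\Big\}.$$
This is a translation-invariant norm, and $N(G(\cdot/h))=\sqrt h\,N(G)$.

We identify a PD whose births vanish with the counting measure of its finite persistence values. For a finitely supported signed measure $\mu$ on $(0,\infty)$, put
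$$G_\mu(t)=-\mu((t,\infty))\mathbf 1_{t\ge0},\qquad \|\mu\|=N(G_\mu).$$
Then $dG_\mu=\mu-\mu(\mathbb R)\delta_0$. Since $|s-t|^{1/2}$ is a metric, Kantorovich–Rubinstein duality gives
$$W_{1/2}(D,D')=\|D-D'\|.$$

**Lemma 3.1.**

*(1) Suppose $dG$ is carried by an interval $(x,x+h]$, and let $\mathcal D_j$ be its partition into $2^j$ equal half-open intervals. For every $J\geq 0$,*
$$N(G)\le\sqrt h\,\Big(\sum_{j=1}^J2^{-j/2}\sum_{I\in\mathcal D_j}|dG(I)|+2^{-J/2}|dG|(\mathbb R)\Big).$$

*(2) Let $n\ge2$. Suppose $\mu$ is random, $E|\mu|(\mathbb R)\le An$, and $E\mu(I)^2\le n\nu(I)$ for all intervals $I$, where $\nu$ is a measure on $(0,\infty)$. With $V=\int(1+t)^3d\nu$,*
$$E\|\mu\|\le C\sqrt n\,(\sqrt V\log n+A).$$

*Proof.* For (1), let $f_j$ take on each $I\in\mathcal D_j$ the value of $f$ at the right endpoint of $I$. Both $|f_j-f_{j-1}|$ and $|f-f_j|$ are at most $\sqrt{h2^{-j}}$, and $\int f_0\,dG=0$. Telescoping gives the bound.

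For (2), normalize $f(0)=0$ and use the same decomposition on every unit interval, with $J=\lceil\log_2n\rceil$. The term $f_0$ contributes at most $\sum_{i\ge0}|\mu((i,\infty))|$, whose expectation is at most $C\sqrt{nV}$. By the Cauchy–Schwarz inequality with weights $(1+t)^{\pm3}$, each further scale contributes at most $\sum_I\sqrt{n|I|\nu(I)}\le C\sqrt{nV}$. The remainder contributes at most $A\sqrt n$. ∎

For a finite set $A\subset\mathbb R$ of even size, let $m(A)$ be the least cost of a perfect matching of $A$, a pair $\{s,t\}$ costing $|s-t|^{1/2}$. Let $A_y(G)$ be the set of points at which $\mathbf 1_{G>y}$ changes value. For all but finitely many $y$, this is an even set of alternating upcrossings and downcrossings.

**Lemma 3.2.** *For every path $G$, we have $N(G)=\int m(A_y(G))\,dy$.*

*Proof.* Suppose first that $G$ is a step function with jumps $\pm1$. Then $N(G)$ is the least cost of matching positive jumps to negative jumps.

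An optimal matching has no pairs $\{a,c\},\{b,d\}$ with $a<b<c<d$. Indeed, if $a,b$ have opposite signs, the pairs $\{a,b\},\{c,d\}$ are cheaper. Otherwise $\{a,d\},\{b,c\}$ are cheaper, by strict concavity. Consequently the jumps between two partners sum to zero, and partners cross the same level. This proves "$\ge$".

Conversely, an optimal matching of $A_y(G)$ has no such interlaced pairs either. Partners therefore enclose an even number of points of $A_y(G)$, so they have opposite signs. Combining these matchings over all levels proves "$\le$".

Spreading out multiple jumps extends the formula to integer-valued step functions. For general $G$, round its values to the nearest multiple of $\eta$, and let $\eta\to0$ through generic values. The right sides are Riemann sums of the bounded, piecewise continuous function $y\mapsto m(A_y(G))$. The derivatives converge weakly with bounded total variation, so the left sides converge by the Arzelà–Ascoli theorem. ∎

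### 3.2 Localization

Let $G$ be a path vanishing outside $[0,L)$, and divide $(0,L]$ into *cells* of length $h$. Let $G^h$ be obtained by replacing $G$ on each cell by its chord. Let $G_i$ agree with $G$ on the first $i$ cells and with $G^h$ elsewhere. For the $i$-th cell $I=(x,x+h]$, put
$$\Delta_I=N(G_i)-N(G_{i-1}),\qquad K_I=N(G_i-G_{i-1}).$$
Thus
$$N(G)-N(G^h)=\sum_I\Delta_I.\tag{3.2.1}$$

Fix a positive integer $R$. The *window* of $I$ is $(x-Rh,x+Rh]$, and $I$ is *interior* if its window lies in $(0,L]$. For an interior cell, write $\widetilde U=(U-U(x))\mathbf 1_{[x-Rh,x+Rh)}$ for any path $U$, and put
$$Y_I=N(\widetilde G_i)-N(\widetilde G_{i-1}).$$
This number depends only on the restriction of $dG$ to the window.

We call an interior cell *shielded* if, for some integer $2\le r\le R/10$, the infimum of $G$ on the two *flanks*
$$[x-9rh,\,x-rh]\cup[x+rh,\,x+9rh]$$
is strictly greater than the supremum of $G$ on $[x,x+h]$.

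**Lemma 3.3.** *We have $|\Delta_I|\le K_I$ for every cell and $|Y_I|\le K_I$ for every interior cell. If $I$ is shielded, then $\Delta_I=Y_I$.*

*Proof.* The inequalities follow from the triangle inequality. For the equality, we first show that
$$m(A\cup A')=m(A)+m(A')\tag{3.2.2}$$
whenever $A,A'$ are even sets, $\operatorname{diam}A\le\ell$, and $\operatorname{dist}(A,A')\ge4\ell$.

Any matching has an even number of pairs joining $A$ to $A'$. Take two of them, of lengths $a,b\ge4\ell$, and instead match their endpoints within $A$ and within $A'$. The new cost is at most
$$\sqrt\ell+\sqrt{a+b+\ell}\le\sqrt a+\sqrt b.$$
The last inequality is an equality at $a=b=4\ell$, and its right side minus its left side increases in $a$ and $b$. Repeating this exchange proves (3.2.2).

Now let $I$ be shielded, and put $H=\sup_{[x,x+h]}G$ and $U=[x-rh,x+rh]$. Both $G_i$ and $G_{i-1}$ are at most $H$ on $I$ and exceed $H$ on the flanks, because taking chords preserves these bounds. Their level sets therefore agree for $y>H$.

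For $y<H$, each path has an even number of crossings in $U$. Its remaining crossings are at distance at least $8rh$ from $U$, and they are the same for both paths. Lemma 3.2 and (3.2.2) give
$$\Delta_I=\int_{-\infty}^H\big[m(A_y(G_i)\cap U)-m(A_y(G_{i-1})\cap U)\big]\,dy.$$
The same computation applies to $Y_I$ and gives the same integral after a shift of $y$. ∎

The next lemma will show that most cells of a random path are shielded.

**Lemma 3.4.** *Let $W$ be a two-sided standard Brownian motion. With probability at least $1-CR^{-c}$, there is an integer $r\in[\sqrt R,R/10]$ such that $W\ge\sqrt r$ on $[-9r,-r]\cup[r,9r]$.*

*Proof.* We may assume that $R$ is large. Let $r_j=16^j\lceil\sqrt R\rceil$, and let $J\ge c\log R$ be the last index with $r_J\le R/10$. For $1\le j\le J$, put
$$V_j^\pm=W(\pm9r_{j-1})/\sqrt{9r_{j-1}}.$$
The two sequences are independent and Gaussian. Each has covariance matrix $(4^{-|i-j|})$, whose eigenvalues are at most $5/3$. Hence
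$$E\exp\Big(\frac1{10}\sum_{j,\pm}(V_j^\pm)^2\Big)\le(3/2)^J.$$
Call $j$ *good* if $|V_j^\pm|\le5$ for both signs. By Markov's inequality, at least $J/2$ indices are good, except with probability at most $2^{-J}$.

Let $F_j$ be the event that $W(\pm t)-W(\pm9r_{j-1})\ge6\sqrt{r_j}$ for all $t\in[r_j,9r_j]$ and both signs. By scaling, its probability is an absolute constant $p>0$. It is independent of $W$ on $[-9r_{j-1},9r_{j-1}]$, which determines the earlier events and whether $j$ is good. If $F_j$ occurs at a good index, we can take $r=r_j$. The failure probability is therefore at most $2^{-J}+(1-p)^{J/2}$. ∎

### 3.3 The Critical Matching Problem

Let $X_1,\dots,X_n,X_1',\dots,X_n'$ be independent and uniform on $[0,1]$. Put
$$S_n(t)=\#\{i:X_i\le t\}-\#\{i:X_i'\le t\},\qquad M_n=\min_\sigma\sum_i|X_i-X'_{\sigma(i)}|^{1/2}=N(S_n).$$
Thus $M_n=W_{1/2}(D_n,D_n')$ for $D_n=\{(0,X_i)\}$ and $D_n'=\{(0,X_i')\}$.

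The Komlós–Major–Tusnády theorem [15] couples a uniform empirical process with a Brownian bridge so that their uniform distance exceeds $(C\log n+x)/\sqrt n$ with probability at most $Ce^{-cx}$. Applying it to both samples gives a standard bridge $B$ with
$$P\big(\sup|S_n-\sqrt{2n}\,B|>C\log n+x\big)\le Ce^{-cx}.\tag{3.3.1}$$
Let $B^{1/k}$ be the linear interpolation of $B$ with mesh $1/k$, and put
$$T_k=\sqrt2\,N(B^{1/k}).$$

**Lemma 3.5.** *There is a deterministic function $w(a,R)$ such that, under the coupling (3.3.1), all integers $n\geq2$, $k\le n$ and $n^{1/100}\le R\le\sqrt k$ satisfy*
$$E\Big|\frac{M_n}{\sqrt n}-T_k-w(n/k,R)\Big|\le C\big(n^{-c}+\sqrt{k/n}\,\log n\big).$$

*Proof.* We may assume that $n$ is large. Apply Section 3.2 to $G=S_n$ and $h=1/k$, and write $a=n/k$.

*Moments.* An interval $I'$ with $n|I'|\ge1/2$ satisfies $\|dS_n(I')\|_{L^4}\le C\sqrt{n|I'|}$. The number of sample points in a cell has $L^4$ norm at most $Ca$. Lemma 3.1(1), with $J=\lceil\log_2a\rceil$, gives
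$$\|kK_I/\sqrt n\|_{L^4}\le C\log(2a).\tag{3.3.2}$$
The same bound holds if the samples are replaced by independent Poisson processes of intensity $n$. Define $w(a,R)$ to be the mean of $kY_I/\sqrt n$ for these Poisson processes. By scaling, it depends only on $a$ and $R$.

*Shielding.* Write $B(t)=W(t)-tW(1)$ for a Brownian motion $W$. For an interior cell with left endpoint $x$, the process
$$\widehat W(s)=\sqrt k\,\big(W(x+s/k)-W(x)\big),\qquad |s|\le R,$$
is a two-sided Brownian motion. Outside an event of probability $C/n$, we have $\sup_{[0,1]}\widehat W\le\log n$ and
$$\sup_{|s|\le R}\Big|\sqrt{k/(2n)}\,\big(S_n(x+s/k)-S_n(x)\big)-\widehat W(s)\Big|\le C\log n.$$
Here we used (3.3.1), $k\le n$ and $R\le\sqrt k$. Since $R^{1/4}/\log n\to\infty$, Lemma 3.4 shows that the cell is shielded with probability at least $1-Cn^{-c}$.

At most $2R$ cells are not interior, and $R/k\le n^{-1/100}$. Combining (3.2.1), Lemma 3.3 and (3.3.2) with the Cauchy–Schwarz inequality yields
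$$E\Big|M_n-N(S_n^{1/k})-\sum_{I\text{ interior}}Y_I\Big|\le Cn^{1/2-c}.\tag{3.3.3}$$

*Averaging.* The total variation distance between the binomial law with parameters $n,p$ and the Poisson law of mean $np$ is at most $p$ [16]. Given their number, the points in a set are independent and uniform in both models. The joint law of the samples in two disjoint windows is therefore within $CR/k$ of its Poisson counterpart, in which the windows are independent.

Put $\overline Y_I=kY_I/\sqrt n-w(a,R)$. An optimal coupling and (3.3.2) give
$$|E\,\overline Y_I\overline Y_{I'}|\le C\sqrt{R/k}\,\log^2n$$
for disjoint windows. Only a fraction $CR/k$ of the pairs have overlapping windows. Summing these second moments gives
$$E\Big|\frac1{\sqrt n}\sum_{I\text{ interior}}Y_I-w(a,R)\Big|\le Cn^{-c}.\tag{3.3.4}$$

*The coarse path.* The path $U=S_n^{1/k}/\sqrt n-\sqrt2B^{1/k}$ crosses almost every level at most $k$ times. Pairing consecutive crossings costs at most $\sqrt k$, so $N(U)\le2\sqrt k\sup|U|$. By (3.3.1), $EN(U)\le C\sqrt{k/n}\log n$. Together with (3.3.3) and (3.3.4), this proves the lemma. ∎

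The term $w(n/k,R)$ is unchanged when $n$ and $k$ are multiplied by the same integer. This is what allows us to determine the expansion without computing $w$.

**Theorem 3.6.** *There are constants $\gamma>0$, $\kappa\in\mathbb R$ and $C,c>0$ with the following properties.*

*(1) The variables $T_k-\gamma\log k$ converge in $L^1$, and almost surely along $k=2^j$, to a random variable $\Xi(B)$. This variable is not almost surely constant.*

*(2) For every $n\ge2$, the two uniform samples can be coupled with $B$ so that*
$$E\Big|\frac{M_n}{\sqrt n}-\gamma\log n-\kappa-\Xi(B)\Big|\le Cn^{-c}.$$

*In particular,*
$$EM_n=\gamma\sqrt n\log n+(\kappa+E\,\Xi(B))\sqrt n+O(n^{1/2-c}).$$

*Proof.* We repeatedly use the following observation. Suppose a sequence in a Banach space oscillates by at most $Cn^{-c}$ on $[n,n^2]$ for every $n\ge n_0\geq2$. Chaining along $n,n^2,n^4,\dots$ shows that it converges, with error at most $C'n^{-c}$ for $n\geq n_0$, where $C'$ depends only on $C$ and $c$.

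*Step 1: A functional equation.* Put $u(n)=EM_n/\sqrt n$ and $g(k)=ET_k$. For large $n$, take $k=\lceil\sqrt n\rceil$ and $R=\lfloor n^{1/4}\rfloor$. Let $n\le n'\le n^2$ and $1\le b\le n^2$ be integers. Lemma 3.5 applies to both $(n',k,R)$ and $(bn',bk,R)$, with the same value of $w$. Subtracting expectations gives
$$\big|u(bn')-u(n')-g(bk)+g(k)\big|\le Cn^{-c}.\tag{3.3.5}$$
By the observation, $\lambda(b)=\lim_n\,(u(bn)-u(n))$ exists, and
$$|u(bn)-u(n)-\lambda(b)|\le Cn^{-c}\qquad(b\le n^2).\tag{3.3.6}$$
The definition gives $\lambda(bb')=\lambda(b)+\lambda(b')$.

For $n\le b\le n^2$, we may also interchange $b$ and $n$ in (3.3.6). Hence
$$|(u-\lambda)(n)-(u-\lambda)(b)|\le Cn^{-c},$$
and $u-\lambda$ converges at a polynomial rate.

*Step 2: The function $\lambda$ is a logarithm.* Lemma 3.1 gives $EM_n\le C\sqrt n\log(2n)$. If $n\le n'\le(1+\eta)n$ with $\eta\le1$, then $S_{n'}-S_n$ is distributed as $S_{n'-n}$. The triangle inequality gives
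$$|u(n')-u(n)|\le C\sqrt\eta\,\log(2n).$$
For $b\ge2$, there are arbitrarily large $i,j$ for which $b^j$ and $2^i$ differ by a factor of at most $1+\eta$. As $u-\lambda$ is bounded, these satisfy $|j\lambda(b)-i\lambda(2)|\le C\sqrt\eta\,i+C$. Divide by $i$, let $i\to\infty$, and then let $\eta\to0$. We obtain $\lambda(b)=\gamma\log b$, where $\gamma=\lambda(2)/\log2$.

*Step 3: Convergence.* Taking $n=n'=k^2$ in (3.3.5) and (3.3.6) gives
$$|g(bk)-g(k)-\gamma\log b|\le Ck^{-c}\qquad(b\le k^4).$$
The interchange used in Step 1 shows that $g(k)-\gamma\log k$ converges at a polynomial rate.

For $k\le k'\le k^2$, apply Lemma 3.5 to both $k$ and $k'$, with $n=k^4$ and $R=\lfloor\sqrt k\rfloor$. It shows that $T_k-T_{k'}$ is within $Ck^{-c}$ of a constant in $L^1$, and hence within $2Ck^{-c}$ of its mean. By the observation, $T_k-g(k)$ converges in $L^1$ at a polynomial rate. This proves the convergence in (1), since the errors are summable along $k=2^j$.

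Finally, Lemma 3.5 with the parameters of Step 1 gives
$$E\big|M_n/\sqrt n-u(n)-(T_k-g(k))\big|\le Cn^{-c}.$$
Statement (2) follows, with $\kappa=\lim(u(n)-\gamma\log n)-\lim(g(k)-\gamma\log k)$.

*Step 4: Positivity of $\gamma$.* We use Schauder functions, as in [17]. For a dyadic interval $I\subset[0,1]$, let $\Lambda_I$ be the tent of height one on $I$. Put
$$f=\sum_{|I|\ge1/n}\varepsilon_I\sqrt{|I|}\,\Lambda_I,\qquad \varepsilon_I=\operatorname{sign}\int\Lambda_I\,dS_n.$$
Then
$$|f(s)-f(t)|\le2\sum_{j\ge0}\min(2^{-j/2},2^{j/2}|s-t|)\le C|s-t|^{1/2}.$$
The variable $\int\Lambda_I\,dS_n$ has second moment at least $n|I|/6$ and fourth moment at most $C(n|I|)^2$. By Hölder's inequality, its absolute mean is at least $c\sqrt{n|I|}$. Every scale thus contributes at least $c\sqrt n$ to $E\int f\,dS_n$. It follows that $u(n)\ge c\log n$, so $\gamma>0$.

*Step 5: The limit is not constant.* Suppose that it is. Restrict to $k=2^j$, and let $f_k$ attain $N(B^{1/k})$, with $f_k(0)=0$.

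Consider the countable family of continuous paths $v$ vanishing outside $(0,1)$, with dyadic breakpoints and rational values at those points. By the Cameron–Martin theorem, $B\pm v$ and $B$ have equivalent laws. Almost surely, for all such $v$,
$$\pm\int f_k\,dv\le N(B^{1/k}\pm v)-N(B^{1/k})\longrightarrow0.$$
Every uniform limit point of $(f_k)$ on $[0,1]$ therefore has the same average on all dyadic intervals. By the Arzelà–Ascoli theorem, $f_k\to0$ uniformly on $[0,1]$.

On the other hand, $B$ is bounded away from zero on some dyadic interval $[s,t]$. By symmetry, suppose that $B\ge\eta>0$ there. For large $k$ and almost every $y\in(0,\eta)$, the set $A_y=A_y(B^{1/k})$ has an odd number of points on each side of $[s,t]$ and none inside. Every matching of $A_y$ has a pair straddling $[s,t]$.

With signs given by the directions of the crossings,
$$\int\sum_{x\in A_y}\pm f_k(x)\,dy=\int f_k\,dB^{1/k}=\int m(A_y)\,dy.$$
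Optimal pairs have opposite signs, so for almost every $y$ each optimal pair $\{x,x'\}$ must satisfy $|f_k(x)-f_k(x')|=|x-x'|^{1/2}$. The oscillation of $f_k$ is thus at least $\sqrt{t-s}$, a contradiction. ∎

The theorem measures the loss in the stability inequality [1, Theorem 3.5] for this model. The persistence block of $D_n$ is a sum of $n$ independent, identically distributed indicator functions of squares. The mean squared $L^2$ distance between the blocks of $D_n$ and $D_n'$ is therefore a positive constant times $n$. The bound by $W_{1/2}$ exceeds the root mean square distance by a factor of exact order $\log n$.

### 3.4 Universality of the Leading Term

We now allow a general distribution of persistence values, and dependence within groups of bars. Write $|\zeta|$ for the number of points of a finite point process $\zeta$. The process is *simple* if it has no multiple points.

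**Theorem 3.7.** *Let $\zeta$ be a simple point process on $(0,\infty)$ with $E\big[|\zeta|\int(1+t)^3d\zeta\big]<\infty$. Let $\rho$ be the density of the absolutely continuous part of its mean measure. If $D_n$ and $D_n'$ are independent sums of $n$ independent copies of $\zeta$, then*
$$\frac{W_{1/2}(D_n,D_n')}{\sqrt n\log n}\longrightarrow\gamma\int_0^\infty\sqrt{\rho(t)}\,dt\qquad\text{in }L^1.$$

*Proof.* Put $\mu=D_n-D_n'$. Then $E\mu(I)^2\le2nE[|\zeta|\zeta(I)]$. By Lemma 3.1(2), deleting the points beyond $L$ changes the normalized distance in $L^1$ by an amount whose upper limit in $n$ tends to zero as $L\to\infty$. Also $\int\sqrt\rho<\infty$, by the Cauchy–Schwarz inequality. We may therefore assume that $\zeta$ is carried by $(0,L]$, with $L$ an integer.

Write $G=G_\mu$. We first study $N(G^{h/2})-N(G^h)$ along any sequence with $h=2^{-j}\to0$ and $nh\to\infty$.

*Local variables.* Fix $R$ and apply Section 3.2 to the path $G^{h/2}$ with mesh $h$. For $t$ in a cell $I$, let $V(t)$ be its window. Let $\xi(t)\in\mathbb R^{4R}$ list the $\mu$-masses of the half-cells of $V(t)$, divided by $\sqrt{nh}$. By scaling,
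$$K_I\le h\sqrt n\,z(\xi(t)),\qquad Y_I=h\sqrt n\,\phi(\xi(t)),$$
the second formula holding for interior cells. Here $z$ is the sum of the absolute values of the two coordinates belonging to $I$, and $\phi$ is a difference of two seminorms depending only on $R$. An interior cell is shielded exactly when $\xi(t)$ belongs to a fixed open cone $O_R$. Moreover,
$$\int_0^LE\,z(\xi(t))^2\,dt\le4E|\zeta|^2.\tag{3.4.1}$$

Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^{4R}$, and put
$$w_R=E\phi(\Gamma),\qquad \epsilon_R=2E[z(\Gamma);\,\Gamma\notin O_R].$$
Neither number depends on $\zeta$, and $\epsilon_R\to0$ by Lemma 3.4.

*The local limit.* For almost every $t$, Lebesgue's differentiation theorem gives $E\zeta(I')/h\to\rho(t)/2$ for each half-cell $I'$ of $V(t)$. Furthermore,
$$\frac1h\int_0^LE[\zeta(V(t))^2;\ \zeta(V(t))\ge2]\,dt\to0.$$
Indeed, before taking expectations this expression is at most $2R|\zeta|^2$, and it vanishes for small $h$ because $\zeta$ is simple. We also have
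$$\frac1h\int_0^L\!\!\int_0^LE[\zeta(V(t))\zeta(V(t'))]\,dt\,dt'\le4R^2hE|\zeta|^2\to0.$$
Pass to a subsequence along which both integrands, divided by $h$, tend to zero almost everywhere. These limits determine the limiting covariances and, since $nh\to\infty$, give Lindeberg's condition. Thus, for almost every $(t,t')$,
$$(\xi(t),\xi(t'))\Longrightarrow\big(\sqrt{\rho(t)}\,\Gamma,\sqrt{\rho(t')}\,\Gamma'\big),\tag{3.4.2}$$
where $\Gamma'$ is an independent copy of $\Gamma$.

*The cost of one scale.* If $\phi$ is truncated at a fixed height, (3.4.2) and bounded convergence give the limits of the first two moments of $\int_0^L\phi(\xi(t))\,dt$, with limiting variance zero. Since $|\phi|\le z$, (3.4.1) lets us remove the truncation. Hence
$$\int_0^L\phi(\xi(t))\,dt\to w_R\int\sqrt\rho\qquad\text{in }L^1.$$

By Lemma 3.3, replacing $\Delta_I/\sqrt n$ by $Y_I/\sqrt n$ in the interior cells causes an error of at most $2\int z(\xi(t))\mathbf 1_{\xi(t)\notin O_R}\,dt$. The function $z\mathbf 1_{O_R^c}$ is upper semicontinuous. By (3.4.1) and (3.4.2), the upper limit of the expected error is at most $\epsilon_R\int\sqrt\rho$. The other cells contribute $O(\sqrt{Rh})$, again by (3.4.1). As the original sequence was arbitrary,
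$$\limsup_{h\to0,\ nh\to\infty}E\Big|\frac{N(G^{h/2})-N(G^h)}{\sqrt n}-w_R\int\sqrt\rho\,\Big|\le\epsilon_R\int\sqrt\rho.\tag{3.4.3}$$

*Summing the scales.* Put $J=\lceil\log_2n\rceil$. Both $EN(G^1)$ and $EN(G-G^{2^{-J}})$ are $O(\sqrt n)$, the latter because $N(G-G^h)\le\sqrt h\,|\mu|(\mathbb R)$. By (3.4.1), every single scale contributes $O(\sqrt n)$ in $L^1$. Averaging (3.4.3) over $0\le j<J$ gives
$$\limsup_nE\Big|\frac{\|\mu\|}{\sqrt n\log_2n}-w_R\int\sqrt\rho\,\Big|\le\epsilon_R\int\sqrt\rho.$$
When $\zeta$ is one uniform point of $[0,1]$, comparison with Theorem 3.6 shows that $|w_R-\gamma\log2|\le\epsilon_R$. Letting $R\to\infty$ completes the proof. ∎

## 4 Random Point Clouds

Let $d\ge2$. For a finite set $X\subset\mathbb R^d$ with distinct pairwise distances, let $D(X)$ be its zero-dimensional Vietoris–Rips PD, without the infinite bar. Its persistence values are the edge lengths of the minimal spanning tree of $X$. An edge belongs to this tree exactly when its endpoints cannot be joined by a chain of strictly shorter steps. If $\mathcal G_s(X)$ is the graph joining points at distance at most $s$, then $D(X)((s,\infty))$ is one less than its number of components, for nonempty $X$.

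Let $\mathcal P$ be a Poisson process of unit intensity on $\mathbb R^d$. Let $q_d(t)$ be the probability that $0$ and $te_1$ cannot be joined through points of $\mathcal P$ by steps shorter than $t$. Define
$$\rho_d(t)=\tfrac12|\mathbb S^{d-1}|\,t^{d-1}q_d(t).$$
For a cube $Q$ and $x\in Q$, write
$$\nabla_x^Q=D((\mathcal P\cap Q)\cup\{x\})-D(\mathcal P\cap Q).$$
We use Alexander's simultaneous uniqueness theorem [18]: almost surely, for every $s$, the graph $\mathcal G_s(\mathcal P)$ has at most one infinite component.

**Lemma 4.1.** *The following statements hold, with constants depending only on $d$.*

*(1) The measure $\nabla_x^Q$ has total variation at most $C$. It is carried by $(0,2\ell]$ for a random $\ell$ with $P(\ell>t)\le Ce^{-ct^d}$.*

*(2) There is a function $\epsilon(r)\to0$ such that $P(\nabla_x^Q\ne\nabla_x^{Q'})\le\epsilon(r)$ whenever both cubes contain the ball of radius $r$ about $x$.*

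*(3) The mean measure of $D(\mathcal P\cap[0,L]^d)$ has a density $L^d\rho^{(L)}$, and $\int\sqrt{\rho^{(L)}}\to\int\sqrt{\rho_d}\in(0,\infty)$ as $L\to\infty$.*

*Proof.* (1) Tree edges at a vertex make angles of at least $60^\circ$, so degrees are bounded. When $x$ is added to a nonempty set, all new edges meet $x$, and one fewer old edges are removed. This bounds the total variation.

Let $\ell$ be the length of the longest new edge. For $s\ge2\ell$, the tree neighbors of $x$ are already adjacent to each other in $\mathcal G_s$. Adding $x$ then leaves the number of components unchanged, which proves the claim about the support.

If $\{x,y\}$ is a tree edge, the open ball with diameter $xy$ contains no point of $\mathcal P\cap Q$. This ball meets $Q$ in volume at least $c|x-y|^d$. Integrating $e^{-c|x-y|^d}$ over $|x-y|>t$ proves the tail bound.

(2) Take $x=0$. Cover $\mathbb R^d$ by finitely many open cones of angular diameter less than $60^\circ$, and choose $r_1$ so that each contains a point of $\mathcal P$ within distance $r_1$ of the origin. If $|y|>r_1$, one of these points is closer than $|y|$ to both $0$ and $y$. Thus $\ell\le r_1$ for every cube containing the ball of radius $2r_1$.

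For such a cube and $s\le2r_1$, the number $\nabla_0^Q((s,\infty))$ is one minus the number of components of $\mathcal G_s(\mathcal P\cap Q)$ meeting the ball of radius $s$. Therefore $\nabla_0^Q$ is determined by the levels at which the finitely many pairs $y,y'$ in the ball of radius $2r_1$ become connected.

Let $\tau$ be the infimum of the levels at which such a pair is connected in all of $\mathcal P$. A finite component of $\mathcal G_\tau(\mathcal P)$ remains a component at slightly larger levels. If the infimum were not attained, $y$ and $y'$ would therefore lie in distinct infinite components, contrary to Alexander's theorem. So a finite chain attains it. Once $Q$ contains these finitely many chains, $\nabla_0^Q$ no longer depends on $Q$. This proves (2).

(3) By the Mecke formula [19], with $Q=[0,L]^d$,
$$\rho^{(L)}(t)=\frac1{2L^d}\int_Q\int_{\{y\in Q:\,|y-x|=t\}}p_Q(x,y)\,d\sigma(y)\,dx,$$
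where $\sigma$ is surface measure and $p_Q(x,y)$ is the probability that $x,y$ cannot be joined through $\mathcal P\cap Q$ by shorter steps. As the distance from $x$ to the boundary grows, $p_Q(x,y)\to q_d(t)$. Hence $\rho^{(L)}\to\rho_d$ pointwise.

The empty-ball estimate gives $\rho^{(L)}(t)\le Ct^{d-1}e^{-ct^d}$, so dominated convergence applies. Finally, $q_d(t)>0$, because the ball of radius $t$ about the origin may be empty. ∎

**Theorem 4.2.** *Let $d\ge2$, and let $\mathcal X_n,\mathcal X_n'$ be independent samples, each of $n$ independent uniform points in $[0,1]^d$. Their zero-dimensional PDs satisfy*
$$\frac{W_{1/2}(D(\mathcal X_n),D(\mathcal X_n'))}{n^{\frac12-\frac1{2d}}\log n}\longrightarrow\gamma\int_0^\infty\sqrt{\rho_d(t)}\,dt\qquad\text{in }L^1.$$

*Proof.* Dilate the unit cube to a cube $Q_n$ of volume $n$. This multiplies $W_{1/2}$ by $n^{1/(2d)}$, so the required normalization becomes $\sqrt n\log n$.

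We first replace the sample size by a Poisson variable $n^*$ of mean $n$, adding or deleting points. By the degree bound in Lemma 4.1, the PD changes in the norm $\|\cdot\|$ by at most $C|n^*-n|\sqrt{\ell_*}$, where $\ell_*$ is the longest edge in the initial and final trees. The empty-ball estimate gives $P(\ell_*>t)\le Cn^2e^{-ct^d}$. The expected change is therefore $O(\sqrt n(\log n)^{1/(2d)})$, which is negligible. It suffices to treat $D=D(\mathcal P\cap Q_n)$ and an independent copy $D'$.

Fix $L$, and pack $b_n=\lfloor n^{1/d}/L\rfloor^d$ cubes of side $L$ into $Q_n$. Let $D_L$ be the sum of the PDs of $\mathcal P$ in these cubes, and define $D_L'$ likewise. The summands are independent, identically distributed and simple, with bounded support and square-integrable size. Since $b_n\sim n/L^d$, Theorem 3.7 gives
$$\frac{\|D_L-D_L'\|}{\sqrt n\log n}\to\gamma\int\sqrt{\rho^{(L)}}\qquad\text{in }L^1.\tag{4.1}$$

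It remains to bound $\mu=(D-D_L)-(D'-D_L')$. Let $\eta_x$ be the change in $D-D_L$ when $x$ is added. The Poisson Poincaré inequality [19] states that
$$\operatorname{Var}F(\mathcal P)\le\int E\big(F(\mathcal P\cup\{x\})-F(\mathcal P)\big)^2dx$$
for square-integrable $F$. Together with Lemma 4.1(1), it yields
$$E\mu(I)^2\le n\nu(I),\qquad \nu=\frac Cn\int_{Q_n}E|\eta_x|\,dx.$$
The tail bound in Lemma 4.1(1) and the Cauchy–Schwarz inequality give
$$\int(1+t)^3d\nu\le C\Big(\frac1n\int_{Q_n}P(\eta_x\ne0)\,dx\Big)^{1/2}.$$

Apart from a fraction $CL^{-1/2}+o(1)$ of $Q_n$, each $x$ lies in a small cube at distance at least $\sqrt L$ from its boundary. For such $x$, Lemma 4.1(2) gives $P(\eta_x\ne0)\le\epsilon(\sqrt L)$. Since $E|\mu|(\mathbb R)\le4n$, Lemma 3.1(2) shows that
$$\limsup_n\frac{E\|\mu\|}{\sqrt n\log n}\le C\big(L^{-1/2}+\epsilon(\sqrt L)\big)^{1/4}.$$
Combine this with (4.1), let $L\to\infty$, and apply Lemma 4.1(3). ∎

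## 5 Conclusion and future work

At the critical exponent $1/2$, the optimal cost of matching uniform samples on an interval consists of a deterministic term $\gamma\sqrt n\log n$ and a random term of order $\sqrt n$, described by the Brownian bridge. The same constant determines the leading order of the 1/2-Wasserstein distance between zero-dimensional PDs of independent uniform point clouds.

We have not found a closed form for $\gamma$ or for the law of $\Xi(B)$. The second-order limit is proved only for independent uniform persistence values. Extending our proof of it to point clouds would require quantitative versions of the approximations in Section 4. PDs in positive homological dimensions do not lie on a line, and the level decomposition does not apply to them.

## References

[1] K. C. Chan, U. Islambekov, A. Luchinsky, R. Sanders. A computationally efficient framework for vector representation of persistence diagrams. arXiv:2109.08239, 2021.

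[2] M. Goldman, D. Trevisan. On the concave one-dimensional random assignment problem and Young integration theory. arXiv preprint, 2023.

[3] F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 2013.

[4] S. Bobkov, M. Ledoux. Transport inequalities on Euclidean spaces for non-Euclidean metrics. *J. Fourier Anal. Appl.* 26, 2020.

[5] S. Caracciolo, M. D'Achille, V. Erba, A. Sportiello. The Dyck bound in the concave 1-dimensional random assignment model. *J. Phys. A* 53, 2020.

[6] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[7] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.

[8] V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

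[9] R. McCann. Exact solutions to the transportation problem on the line. *Proc. R. Soc. Lond. A* 455, 1999.

[10] J. Delon, J. Salomon, A. Sobolevski. Local matching indicators for transport problems with concave costs. *SIAM J. Discrete Math.* 26, 2012.

[11] A. Holroyd, S. Janson, J. Wästlund. Minimal matchings of point processes. *Probab. Theory Related Fields* 184, 2022.

[12] Y. Hiraoka, T. Shirai, K. D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.* 28, 2018.

[13] J. Krebs, W. Polonik. On the asymptotic normality of persistent Betti numbers. arXiv:1903.03280.

[14] H. Kesten, S. Lee. The central limit theorem for weighted minimal spanning trees on random points. *Ann. Appl. Probab.* 6, 1996.

[15] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[16] A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.

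[17] Z. Ciesielski. On the isomorphisms of the spaces $H_\alpha$ and $m$. *Bull. Acad. Polon. Sci.* 8, 1960.

[18] K. S. Alexander. Simultaneous uniqueness of infinite clusters in stationary random labeled graphs. *Comm. Math. Phys.* 168, 1995.

[19] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
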